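# Causal Contextual Bandits with a Confounded Adaptive Context

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal contextual bandit with adaptive context, an initial intervention determines the distribution of a context, and a second intervention, made after seeing the context, determines the distribution of the reward. We ask what happens when one hidden variable affects both the context and the reward. Suppose there are $k$ contexts, $n$ variables per stage, and causal observational thresholds $m_0\le m$ at the two stages. If the hidden variable takes any fixed number $d\ge2$ of values, we prove that the minimax simple regret after a large number $T$ of rounds is, up to logarithms,
$$\sqrt{\min\{k\,m_0m,\ n(k+m_0)\}/T}.$$
If it is unrestricted, the rate is $\sqrt{k\,m_0m/T}$. Thus one hidden bit can make the two thresholds multiply, but the damage is capped by a quantity that depends on $n$. The cap comes from an algorithm that completes $k$ low-rank matrices together, with no incoherence assumption. The lower bound holds even when the context is uniform under every intervention.

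## 1 Introduction

Causal bandits (Lattimore et al., 2016) model a learner who intervenes on a causal graph and then observes all its variables. One round can inform the learner about many interventions. The cost of finding a good intervention is therefore governed by an observational threshold, which may be much smaller than the number of variables.

Madhavan et al. (2024) introduced a two-stage version, in which an initial intervention steers the environment towards one of $k$ contexts. They obtain simple regret $\tilde O(\sqrt{\max\{\lambda,m_0/p_+\}/T})$ for large $T$. Here $\lambda$ is the value of a convex program and $p_+$ is the smallest nonzero transition probability. Their model allows hidden confounders inside each stage. It assumes, however, that the initial intervention tells us nothing about the reward once the context is known.

This assumption is fragile, because an adaptive context is measured after a treatment. Let $U$ be a hidden fair bit, let the context be $I=X^0_1\oplus U$, and let the reward be $R=I\oplus U$. Every initial intervention makes $I$ uniform, and there is no edge from $X^0_1$ to $R$. Yet $do(X^0_1=1)$ has value $1$ and $do(X^0_1=0)$ has value $0$. This is collider bias. We determine how much exploration it costs.

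**Motivating Example:** In the advertising application of Madhavan et al., an advertiser sends a request, the platform reports a user segment, and the advertiser picks an ad. Whether the user intends to buy is not reported, but it may affect both the segment and the click. The share of buyers within a segment then depends on the request, so clicks collected under different requests cannot simply be pooled.

### 1.1 Our Contributions

**1.** We give an algorithm with simple regret $\tilde O(\sqrt{\min\{km_0m,\ d^4n(m_0+dk)\}/T})$ (Theorem 1). It estimates the values of all policies to this accuracy. It needs no knowledge of the transitions and has no dependence on $p_+$.

**2.** We prove a lower bound that matches for every fixed $d\ge2$ when $m_0\le m$, and for all thresholds when $d\ge m_0$ (Theorem 2 and Corollary 1).

**3.** For $m_0\le\min\{m,k\}$, the complexity with one hidden bit is therefore $k\min\{m_0m,n\}$. When $n\ge m_0m$, one bit is as harmful as an arbitrary confounder. When $m_0=m=k=n$, one bit costs $n^2$ and an arbitrary confounder costs $n^3$.

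### 1.2 Additional Related Work

The table lists $\Gamma$ for regret bounds of the form $\tilde O(\sqrt{\Gamma/T})$, taking $m_0\le m$.

| Confounder of context and reward | $\Gamma$ | Reference |
|---|---|---|
| None, with uniform transitions | $km$ | Madhavan et al. (2024) |
| Arbitrary, as a two-stage treatment regime | $kn^2$ | Zhang & Bareinboim (2019) |
| Arbitrary | $km_0m$, tight | This work |
| Fixed number of values | $\min\{km_0m,\ n(k+m_0)\}$, tight | This work |

Maiti et al. (2022) treat confounders in a single stage. Shahverdikondori et al. (2026) give tight rates for unconfounded contexts that are either drawn or chosen. In recent work on post-action contexts, the hidden variable affects only the loss (Drazkowski et al., 2027), or the action and the reward (Abouei et al., 2026). In both cases the context still separates the intervention from the reward. Bilodeau et al. (2022) study the failure of this separation, but without a second decision.

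Sen et al. (2017) use the low rank induced by a latent confounder in one-stage contextual bandits, under conditions on the factors. Krishnamurthy & Singh (2013) complete a matrix by testing predictions on sampled entries, assuming incoherence on one side. Our matrices may consist of a single nonzero entry.

Our algorithm uses barycentric spanners (Awerbuch & Kleinberg, 2008), cross approximation (Goreinov et al., 1997), leave-one-out sampling arguments (Clarkson, 1995; Cohen et al., 2015), and the method of Lepski (1990). The lower bound uses moment matching as in Cai & Low (2011) and Wu & Yang (2019), with square interpolation nodes as in Špalek (2008).

## 2 Notations and Preliminaries

The start state is context $0$, and there are at most $k$ other contexts. Throughout, $n,k,d\ge2$ and $2\le m_0,m\le n$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and a tilde hides powers of $\log(nkT)$.

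**Assumptions on the Causal Graph:** Context $i$ carries a parallel graph, that is, independent variables $X^i_j\sim\mathrm{Bernoulli}(q^i_j)$ for $j\in[n]$. In each round a fresh hidden variable $U$, with at most $d$ values, is drawn independently of them. The context $I$ has parents $X^0$ and $U$. The reward $R\in\{0,1\}$ has parents $I$, $X^I$ and $U$. Both conditional distributions are arbitrary. We allow $d=\infty$.

**Interventions:** At each stage there are $N=2n+1$ interventions: $do()$ and the $do(X^i_j=x)$. The learner chooses an initial intervention $a$ and sees $(X^0,I)$. It then chooses a final intervention $c$ and sees $(X^I,R)$.

**Causal Observational Threshold:** A graph has threshold at most $m$ if at most $m$ of its variables satisfy $\min\{q_j,1-q_j\}<1/m$. The start state has threshold at most $m_0$, and the other contexts have threshold at most $m$. The learner knows only $n,k,m_0,m,d$ and $T$.

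**Transitions and Rewards:** Let $P_{ai}=\mathbb P\{I=i\mid a\}$, and define the $N\times N$ matrices
$$W_i(a,c)=\mathbb P\{I=i,R=1\mid a,c\}=\sum_u\mathbb P\{I=i,U=u\mid a\}\ \mathbb E[R\mid i,u,c].$$
Then $0\le W_i(a,c)\le P_{ai}$ and $\operatorname{rank}W_i\le d$. We call initial interventions *rows* and final interventions *columns*.

**Policy:** A policy $\pi$ chooses an intervention at every context. Its value is $\mu(\pi)=\sum_iW_i(\pi(0),\pi(i))$, and the largest value is $\mu^*$.

**Simple Regret:** A learner that returns $\hat\pi$ after $T$ rounds has regret $\mathbb E[\mu^*-\mu(\hat\pi)]$. Write $\mathrm{Regret}^*_T$ for the minimax regret over the instances above. For estimates $\widehat W$, put
$$\operatorname{err}(\widehat W)=\max_a\sum_i\max_c|\widehat W_i(a,c)-W_i(a,c)|.$$
Every policy value is then estimated within $\operatorname{err}(\widehat W)$. A policy that is optimal for $\widehat W$ loses at most twice this amount.

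## 3 Main Algorithm and its Analysis

We use two estimators. The first, PairExplore, uses observational data at both stages and estimates every entry separately.

The second, SpotCheck, uses the rank. It reads a few random rows in full and predicts every other row from $d$ of its entries. Most predictions are good, but a row that is predicted badly in many contexts may be the optimal one. The difficulty is to find such rows without reading them.

Sampling entries once does not suffice. It cannot distinguish a row with one wrong entry in many contexts from a harmless row with many wrong entries in a few contexts. SpotCheck therefore makes a sequence of predictions, each trained on twice as many rows and restricted to half as many columns. It raises an alarm when consecutive predictions disagree. For a typical row, the bound on the number of alarms halves at each level, and so does the chance that a given wrong entry remains visible. Weighting the alarms at level $\ell$ by $2^\ell$ balances these two effects.

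> **Algorithm 1: ConfExplore**
> 1. Compare the guarantees of Lemmas 2 and 5. If the first is smaller, obtain $\widehat W$ from PairExplore and go to Step 4.
> 2. Run SpotCheck$(L)$ for $L=0,\dots,\lfloor\log_2k\rfloor$. Each call returns an interval $\mathcal I_L$ for every entry of every $W_i$.
> 3. For each entry, take the largest $L$ for which $\mathcal I_0\cap\dots\cap\mathcal I_L$ is nonempty. Let its estimate in $\widehat W$ be a point of this intersection.
> 4. Return a policy that is optimal for $\widehat W$.

The subroutines are specified in Appendix A. The running time is polynomial for fixed $d$.

**Theorem 1.** For every instance and every $T$, ConfExplore has regret
$$\tilde O\left(\sqrt{\frac{\min\{k\,m_0m,\ \ d^4\,n\,(m_0+dk)\}}{T}}\right).$$

The proof is in Appendices B and C. The second bound uses nothing about the graphs at the contexts $i\in[k]$ except that $\operatorname{rank}W_i\le d$.

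## 4 Analysis of the Lower Bound

In our hard instances the context is uniform and independent of $X^0$. The confounding is therefore invisible in the transitions.

**Theorem 2.** There is a universal constant $C$ such that, for $T\ge Cn^6k^2$,
$$\mathrm{Regret}^*_T=\Omega\left(\frac1{\log^4(nk)}\sqrt{\frac{\min\{k\,m_0m,\ \ \min\{n,m\sqrt n\}\,(m_0+dk)\}}{T}}\right).$$

The proof is in Appendix D.

**Corollary 1.** Let $T\ge Cn^6k^2$.

(a) Suppose $m\ge\sqrt n$ or $m_0\le\sqrt n$, as is always the case when $m_0\le m$. For each fixed $d\ge2$,
$$\mathrm{Regret}^*_T=\tilde\Theta\Big(\sqrt{\min\{km_0m,\ n(k+m_0)\}/T}\Big).$$

(b) If $d\ge m_0$, then $\mathrm{Regret}^*_T=\tilde\Theta(\sqrt{km_0m/T})$.

*Proof.* If $m\ge\sqrt n$, the two theorems agree for fixed $d$. If $m,m_0\le\sqrt n$, or if $d\ge m_0$, the minimum in both theorems is $km_0m$. ∎

## 5 Conclusions

One bidirected edge between the context and the reward changes the complexity of causal bandits with adaptive context. The observational thresholds multiply. If the confounder has few values, the number of variables also matters polynomially, which it does not in the unconfounded bound.

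Two gaps remain. For growing $d<m_0$, our bounds can differ by a factor $d^2$ in regret. For fixed $d$, they need not match when $m<\sqrt n<m_0$. It would also be useful to adapt to an unknown $d$.

## A Algorithms in Detail

Put $\Lambda=\lceil2\log(NkT)\rceil$.

**Designs.** We follow the idea of Lattimore et al. (2016). At a graph with threshold at most $m$, take $12m\Lambda$ samples under $do()$. Call $do(X_j=x)$ *rare* if $X_j=x$ had frequency below $1/(2m)$. The resulting *design* plays $do()$ with probability $1/2$, and otherwise a uniformly random rare intervention (or $do()$ if there is none). Both estimators first build the design at the start state, with $m_0$ in place of $m$.

A visit is *informative* for an intervention if that intervention was played. It is also informative for $do(X_j=x)$ if $do()$ was played and $X_j=x$ occurred. By independence, an informative visit has the law of a visit under that intervention.

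> **Algorithm 2: PairExplore**
> 1. For $\lfloor T/3\rfloor$ rounds, play the start design followed by $do()$. Build a design at every context with enough visits, and use $do()$ at the others.
> 2. For $\lfloor T/3\rfloor$ rounds, play the designs at both stages.
> 3. Among the rounds of Step 2 that are informative for $a$, let $\widehat P_{ai}$ be the frequency of $I=i$. Let $\hat r_i(a,c)$ be the mean reward over those that reach $i$ and are informative for $c$. Empty averages are $0$.
> 4. Return $\widehat W_i(a,c)=\widehat P_{ai}\,\hat r_i(a,c)$.

**Reads and sweeps.** Let $\varepsilon=C_1\sqrt{\Lambda^5N(m_0+dk)/T}$ for a large constant $C_1$. In the call with index $L$, put
$$s=2^L,\qquad \zeta=\varepsilon/\sqrt s,\qquad t=\lceil4\Lambda/\zeta^2\rceil,\qquad r=\lceil4Ldk/s\rceil.$$
Note that $s\le k$ and $L+1\le\Lambda$. The call first plays each row $t$ times, obtains context frequencies $\widehat P_{ai}$, and sets
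$$w_{ai}=\sqrt{\widehat P_{ai}}+\tfrac32\zeta,\qquad A_i(a,c)=\frac{W_i(a,c)}{\zeta w_{ai}}.$$
Scaling rows preserves rank, so $\operatorname{rank}A_i\le d$.

Fix one column $c_i$ for each context. A *read* of row $a$ plays the policy $(a,c_1,\dots,c_k)$ for $t$ rounds. For every $i$, it reports the frequency of $\{I=i,R=1\}$, divided by $\zeta w_{ai}$, as a reading $\tilde A_i(a,c_i)$. Thus one read serves all the contexts.

A *sweep* plays the start design with these columns for $16m_0t$ rounds. It produces the same readings for every row $a$, from the first $t$ rounds that are informative for $a$.

> **Algorithm 3: SpotCheck$(L)$**
>
> Compute the weights $w_{ai}$ and let $S$ be the set of all rows. Repeat the following *pass* $2\Lambda$ times, or until $S$ is empty.
> 1. Draw rows independently and uniformly from $S$. For $\ell<L$, let $S_\ell$ consist of the first $2^\ell r$ draws.
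> 2. For $\ell=0,\dots,L$ in order:
>    - Let $C_i^0$ be the set of all columns. For $\ell\ge1$, draw a uniform subset $C_i^\ell\subseteq C_i^{\ell-1}$ of size $\lceil N/2^\ell\rceil$, independently for each $i$.
>    - If $\ell<L$, read $A_i$ on $S_\ell\times C_i^\ell$ for all $i$. For each $i$, find $J_i\subseteq C_i^\ell$ with $|J_i|\le d$, and coefficients $\gamma^i_{cj}\in[-1,1]$, such that
>    $$\Big|\tilde A_i(a,c)-\sum_{j\in J_i}\gamma^i_{cj}\tilde A_i(a,j)\Big|\le d+1\quad\text{on }S_\ell\times C_i^\ell.\tag{1}$$
>    Then read $A_i$ on $S\times J_i$, and predict $A_i^\ell(a,c)=\sum_{j\in J_i}\gamma^i_{cj}\tilde A_i(a,j)$ on $S\times C_i^\ell$.
>    - If $\ell=L$, sweep the columns $C_i^L$, and let $A_i^L$ be the readings.
> 3. Let $Q_\ell(a)$ count the contexts $i$ with $|A_i^\ell(a,c)-A_i^{\ell-1}(a,c)|>8d^2$ for some $c\in C_i^\ell$.
> 4. *Accept* each $a\in S$ with $\sum_{\ell=1}^L2^\ell Q_\ell(a)\le s$, and remove it from $S$. For its entries, return the intervals $\zeta w_{ai}\big(A_i^0(a,c)\pm8d^2\Lambda\big)$.

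Condition (1) is solved by enumerating $J_i$ and using linear programming. If it is infeasible, if a sweep has too few informative rounds, or if a row is never accepted, use arbitrary values.

## B Proof of Theorem 1

If $\hat p$ is the mean of $t$ independent Bernoulli$(p)$ variables, then
$$\mathbb P\{|\sqrt{\hat p}-\sqrt p|>x\}\le2e^{-tx^2}.\tag{2}$$
This is the Chernoff bound combined with $\mathrm{KL}(p'\|p)\ge(\sqrt{p'}-\sqrt p)^2$.

### B.1 PairExplore

Call a design *valid* if each visit is informative for each intervention with probability at least $1/(8m)$. At the start state, replace $m$ by $m_0$.

**Lemma 1.** A design is valid with probability at least $1-Ne^{-\Lambda}$.

*Proof.* By Chernoff bounds, a value of probability at least $1/m$ is declared rare with probability at most $e^{-\Lambda}$. A value of probability at most $1/(4m)$ fails to be declared rare with probability at most $e^{-\Lambda}$. If neither error occurs, there are at most $m$ rare interventions, and all other values have probability above $1/(4m)$. ∎

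**Lemma 2.** With probability $1-O(1/T)$, PairExplore has $\min\{1,\operatorname{err}(\widehat W)\}=O(\sqrt{km_0m\Lambda/T})$.

*Proof.* Put $\xi=m_0m\Lambda/T$. We may assume that $k\xi$ is below a small constant, so the budget suffices. Each of the $O(N^2k)$ concentration bounds below fails with probability $O(e^{-\Lambda})$.

Suppose $P_{ai}\ge C_2\xi$ for a large constant $C_2$. A valid start design reaches $i$ with probability at least $P_{ai}/(8m_0)$. Context $i$ therefore gets enough visits in Step 1, and its design is valid. In Step 2, $\Omega(TP_{ai}/(m_0m))$ rounds reach $i$ and are informative for both $a$ and $c$. Hoeffding's inequality gives
$$|\hat r_i(a,c)-W_i(a,c)/P_{ai}|=O(\sqrt{\xi/P_{ai}}).$$
For $0<P_{ai}<C_2\xi$ this bound is trivial. For $P_{ai}=0$ the estimate $\widehat W_i(a,c)=0$ is exact.

Each row has $\Omega(T/m_0)$ informative rounds, so (2) gives $|\widehat P_{ai}-P_{ai}|=O(\sqrt{\xi P_{ai}}+\xi)$. Hence $|\widehat W_i(a,c)-W_i(a,c)|=O(\sqrt{\xi P_{ai}}+\xi)$. Sum over $i$, using $\sum_i\sqrt{P_{ai}}\le\sqrt k$. ∎

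### B.2 SpotCheck

We may assume $\varepsilon\le1/\Lambda$, since otherwise the bound of Lemma 5 below is trivial. Within a pass, let $B_\ell(a)$ count the contexts $i$ with
$$\max_{c\in C_i^\ell}|A_i^\ell(a,c)-A_i(a,c)|>4d^2\big(2(L-\ell)+1\big).\tag{3}$$

**Definition 1.** The *good event* is the intersection of the following events.

| Event | Condition, in every call |
|---|---|
| $E_1$ | Every sweep has $t$ informative rounds for each row, and every frequency used satisfies $\lvert\sqrt{\hat p}-\sqrt p\rvert\le\zeta/2$. |
| $E_2$ | Every row is accepted. |
| $E_3$ | In every pass, $2(B_\ell(a)+Q_\ell(a))\ge B_{\ell-1}(a)-\sqrt{2\Lambda B_{\ell-1}(a)}$ for all $a\in S$ and $1\le\ell\le L$. |

Under $E_1$,
$$\sqrt{P_{ai}}+\zeta\le w_{ai}\le\sqrt{P_{ai}}+2\zeta.\tag{4}$$
A frequency that estimates $W_i(a,c)$ has error at most $\zeta(\sqrt{P_{ai}}+\zeta/4)$. So every reading of $A_i$ has error at most $1$.

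We use the following fact. A finite family of vectors of rank at most $d$ has a *spanner*: at most $d$ members of which every member is a combination with coefficients in $[-1,1]$. To see this, choose a basis of maximum volume from the family and apply Cramer's rule.

Say that a set of rows *covers* $a$ in context $i$ if $A_i(a,\cdot)$ is a combination of those rows of $A_i$ with coefficients of $\ell_1$ norm at most $d$.

**Lemma 3.** Under $E_1$, condition (1) is feasible. Moreover, $Q_\ell(a)$ is at most the number of contexts in which $S_{\ell-1}$ does not cover $a$.

*Proof.* A spanner of the columns of the true block satisfies (1), because the readings have error at most $1$.

For any solution of (1), consider the true residual $A_i(a,c)-\sum_j\gamma^i_{cj}A_i(a,j)$. On $S_\ell\times C_i^\ell$ its magnitude is at most $2(d+1)$. It is linear in the row $A_i(a,\cdot)$, so its magnitude is at most $2d(d+1)$ whenever $S_\ell$ covers $a$. Reading errors add at most $d$. The prediction for a covered row thus has error at most $2d^2+3d\le4d^2$. At level $L$ the error is at most $1$ for every row.

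The sets $S_\ell$ increase. So if $S_{\ell-1}$ covers $a$ in context $i$, the predictions at levels $\ell-1$ and $\ell$ differ by at most $8d^2$. ∎

**Lemma 4.** Under the good event, fix a row $a$ and a call $L$. In all but $3\Lambda^2s$ contexts, every interval returned for row $a$ contains the true entry. For $L=0$ there are no exceptional contexts.

*Proof.* Consider the pass that accepts $a$, and drop $a$ from the notation. Since $2L+1\le2\Lambda$, the number of exceptions is at most $B_0$. By $E_1$ we have $B_L=0$, which settles $L=0$.

For $L\ge1$, combine $E_3$ with $\sqrt{2\Lambda B}\le B/(L+1)+L\Lambda$ to get
$$B_{\ell-1}\le2(1+1/L)\,(B_\ell+Q_\ell+L\Lambda/2).$$
Iterating this and using the acceptance rule gives
$$B_0\le e\sum_{\ell=1}^L2^\ell(Q_\ell+L\Lambda/2)\le e(1+L\Lambda)s\le3\Lambda^2s.\qquad∎$$

**Lemma 5.** Steps 2 and 3 of ConfExplore use at most $T$ rounds. Under the good event, $\min\{1,\operatorname{err}(\widehat W)\}=O(d^2\Lambda^3\varepsilon)$.

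*Proof.* A level $\ell<L$ uses at most $\min\{2^\ell r,N\}\lceil N/2^\ell\rceil+dN\le(r+1+d)N$ reads. Level $L$ uses $\lceil N/s\rceil$ sweeps. Since $s\le k$ and $m_0\le N$, a pass takes
$$O\big(t\,\Lambda^2N(m_0+dk)/s\big)=O\big(\Lambda^3N(m_0+dk)/\varepsilon^2\big)$$
rounds. The same bound covers the weights of a call and the start design. There are at most $2\Lambda^2$ passes in all, so the budget suffices when $C_1$ is large.

Fix a row $a$. Assign context $i$ to the largest $L$ such that it is exceptional in none of the calls $0,\dots,L$. At most $6\Lambda^22^L$ contexts are assigned to $L$. For the last call this holds because $k<2^{L+1}$. For the others it follows from Lemma 4 applied to call $L+1$.

In a context assigned to $L$, each true entry lies in $\mathcal I_0\cap\dots\cap\mathcal I_L$. The final estimate therefore lies in $\mathcal I_L$ too, and has error at most $16d^2\Lambda\zeta w_{ai}$. By (4) and Cauchy–Schwarz, these contexts contribute at most
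$$16d^2\Lambda\big(\sqrt6\,\Lambda\varepsilon+12\Lambda^2\varepsilon^2\big)=O(d^2\Lambda^2\varepsilon).$$
Sum over the at most $\Lambda$ values of $L$. ∎

Lemma 6 below shows that the good event fails with probability $O(1/T)$. A policy loses at most $1$, so Lemmas 2 and 5 prove Theorem 1. ∎

## C Bounding the Probability of the Bad Event

**Lemma 6.** $\mathbb P\{E_1\cap E_2\cap E_3\}\ge1-O(1/T)$.

*Proof.* **Event $E_1$.** The start design is valid except with probability $Ne^{-\Lambda}$. A sweep then has at least $2t$ informative rounds for a given row in expectation. It has fewer than $t$ with probability at most $e^{-t/4}\le e^{-\Lambda}$. At most $NkT$ frequencies are used, and by (2) each is inaccurate with probability at most $2e^{-\Lambda}$. Hence $\mathbb P\{\neg E_1\}=O(1/T)$.

For the other events, consider a modified run in which every missing or inaccurate frequency is replaced by its true value. It agrees with the real run on $E_1$, and Lemma 3 always holds in it. It suffices to bound the failure probabilities in this run.

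**Event $E_2$.** Condition on the history before a pass. Let $a$ be uniform in $S$ and independent of the sampled rows. Together with the first $p$ draws, it forms an exchangeable family of $p+1$ rows. In a given context, any member outside a spanner is covered by the other members. So the first $p$ draws fail to cover $a$ with probability at most $d/(p+1)$. For $L\ge1$, Lemma 3 gives
$$\mathbb E\sum_{\ell=1}^L2^\ell Q_\ell(a)\le\sum_{\ell=1}^L\frac{2^\ell dk}{2^{\ell-1}r}=\frac{2Ldk}{r}\le\frac s2.$$
By Markov's inequality, a pass at least halves the expected size of $S$. Some row survives all the passes with probability at most $N4^{-\Lambda}$. For $L=0$, every row is accepted at once. A union bound over the calls gives $O(1/T)$.

**Event $E_3$.** Fix $a$, and condition on everything before the sets $C_i^\ell$ are drawn. In each context counted by $B_{\ell-1}(a)$, choose one column that witnesses (3). These witnesses are retained independently, each with probability at least $1/2$. By the triangle inequality, a context whose witness is retained is counted by $Q_\ell(a)$ or by $B_\ell(a)$. By Hoeffding's inequality, the condition in $E_3$ fails with probability at most $e^{-\Lambda}$. There are at most $NT$ such conditions. ∎

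## D Lower Bounds

We plant one useful initial intervention, under which many contexts have a good final intervention. To hide it, we give the other initial interventions a few contexts with many good final interventions.

Notation in this appendix is independent of Appendices A–C. Put
$$h=\min\{n/m,\sqrt n\},\quad D=\lceil10\log_2(nk)\rceil,\quad G=400D^2,\quad \rho=Gh,\quad \beta=\frac1{33G^2}.$$

We first note the standard bound
$$\mathrm{Regret}^*_T=\Omega(\sqrt{k/T}).\tag{5}$$
Take uniform contexts, fair variables, and reward probabilities $\frac12+\alpha\xi_i(2X^i_1-1)$ with unknown signs $\xi_i$. Any suboptimal choice at a context loses at least $\alpha/k$. Flipping one sign changes the law of the transcript by $O(\alpha^2T/k)$ in KL divergence. Assouad's lemma, with $\alpha$ a small multiple of $\sqrt{k/T}$, gives (5).

If $n<64G^2$, then $km_0m=O(k\log^8(nk))$, and (5) proves Theorem 2. From now on $n\ge64G^2$, so $\rho\le n/8$.

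### D.1 A Single Context

Fix an integer $t$ and let $\delta=\sqrt{\beta m/t}$. With $\Phi$ the standard normal distribution function, define
$$f_\theta(z)=\Phi\big(\delta\langle\theta,z-\mathbf 1/m\rangle\big)-\tfrac12,\qquad\theta,z\in\{0,1\}^n.$$
Say that $\theta$ has *intensity* $u$ if its coordinates are independent Bernoulli$(u/n)$.

Consider any randomized adaptive learner that makes at most $t$ visits to a parallel graph with all $q_j=1/m$ and reward probability $\frac12+f_\theta$. Let $\mathbb P_u$ be the law of its transcript, including its own randomness, when $\theta$ has intensity $u$. Write $\|\cdot\|$ for the total absolute mass of a signed measure.

**Lemma 7.** Let $\sigma$ be a finitely supported signed measure on $[0,u_*]$, where $u_*\le\rho/2$. Suppose it integrates every polynomial of degree at most $p$ to zero. Then
$$\Big\|\int\mathbb P_u\,d\sigma(u)\Big\|\le\|\sigma\|\Big(2e\,(u_*/\rho)^{p+1}+2^{-D}+n^4/t\Big).$$

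*Proof.* **Step 1: a Gaussian experiment.** Draw in advance the values $Z_1,\dots,Z_t$ that the variables would take without intervention. Let $F$ have rows $Z_v-\mathbf1/m$. We have $\mathbb EF^\top F\preceq(t/m)I$ and $\mathbb E\|F^\top F-\mathbb EF^\top F\|_{\rm F}^2\le tn^2$. So $F^\top F\preceq(2t/m)I$ except with probability $n^4/t$. This accounts for the last term. Fix such an $F$.

Consider an experiment that reveals $Y\sim\mathcal N(\theta,I/(4\beta))$ and then allows $t$ adaptive pulls. Pulling $j$ returns a sample of $\mathcal N(\delta\theta_j,\frac12)$. This experiment can simulate the visits, as follows.

Since $\delta^2FF^\top/(4\beta)\preceq I/2$, adding independent Gaussian noise to $\delta FY$ produces $H\sim\mathcal N(\delta F\theta,I/2)$. Suppose visit $v$ plays $do(X_j=x)$, so that the variables are $z=Z_v+(x-Z_{vj})e_j$. With at most one pull, generate $H'_v\sim\mathcal N((x-Z_{vj})\delta\theta_j,\frac12)$. For $do()$, take $z=Z_v$ and mean zero. The reward $\mathbf 1\{H_v+H'_v>0\}$ then has the required law. It suffices to prove the bound for the Gaussian experiment.

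**Step 2: the likelihood ratio.** Let $y_j$ and $\ell_j$ be the likelihood ratios of $\theta_j=1$ against $\theta_j=0$ from $Y_j$ and from the pulls of $j$, respectively. With $w=u/n$, the density against $\theta=0$ is
$$\mathcal L_u=\prod_j\big(1+w(y_j\ell_j-1)\big).$$
Under any $\theta$, $\log y_j\sim\mathcal N(\pm2\beta,4\beta)$. So the event $E=\{\max_jy_j\le2\}$ fails with probability at most $ne^{-1/(40\beta)}\le2^{-D}$. This accounts for the middle term.

Now let $u$ be complex with $|u|\le\rho$, so that $|w|\le1/8$. On $E$,
$$\mathcal L_u=\prod_j\big(1+w(y_j-1)\big)\prod_j\big(1+w_j(\ell_j-1)\big),\qquad w_j=\frac{wy_j}{1+w(y_j-1)},$$
and $|w_j|\le3|w|$.

**Step 3: the adaptive pulls.** Fix $Y$ in $E$. For $x>-1$, let $\psi(x)=x-\log(1+x)$ and
$$\Psi_j(x)=1+x\operatorname{Re}w_j+5|w_j|\psi(x).$$
Since $\psi(x)\ge x^2/(2+2|x|)$, we have $5\psi(x)\ge\min\{x^2/2,2|x|\}$. Also, $|1+\omega|\le1+\operatorname{Re}\omega+\min\{|\omega|^2/2,2|\omega|\}$ for every complex $\omega$. Hence $\Psi_j(x)\ge|1+w_jx|$. Moreover, $\Psi_j\ge1/2$: for $|x|\le1$ use $|w_j|\le1/2$, and for $x>1$ use $5\psi(x)\ge x$.

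Under $\theta=0$, a pull of $j$ multiplies $\ell_j$ by a factor with mean $1$ and mean logarithm $-\delta^2$. It therefore increases $\Psi_j(\ell_j-1)$ by $5|w_j|\delta^2$ in conditional expectation. So $\prod_j\Psi_j(\ell_j-1)$ starts at $1$, and its expectation grows by a factor of at most $1+30|w|\delta^2$ per pull.

Under $\theta=0$, the $y_j$ are independent with mean $1$ and variance $e^{4\beta}-1\le5\beta$. By Cauchy–Schwarz, $\mathbb E_0|1+w(y_j-1)|\le(1+5\beta|w|^2)^{1/2}$. Combining the two bounds,
$$\mathbb E_0\big[|\mathcal L_u|\mathbf 1_E\big]\le\exp\Big(\frac{5\beta\rho^2}{2n}+\frac{30\beta\rho m}{n}\Big)\le\exp\big(\tfrac52\beta G^2+30\beta G\big)\le e.$$

**Step 4: moment matching.** Write $\mathcal L_u\mathbf 1_E=\sum_v\Xi_vu^v$. Cauchy's formula on $|u|=\rho$ gives $\mathbb E_0|\Xi_v|\le e\rho^{-v}$. Integration against $\sigma$ removes the terms with $v\le p$. The remaining terms have total $L^1$ norm at most $2e\|\sigma\|(u_*/\rho)^{p+1}$. ∎

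### D.2 The Instances

Take positive integers $k',K_1,g$ with $2k'\le k$, $2g\le d$ and $K:=gK_1\le m_0$. The first $K$ start variables have $q^0_j=0$ and are split into $g$ groups of size $K_1$. The other start variables are fair. There are $2k'$ contexts, all with $q^i_j=1/m$. The threshold conditions hold.

For each $i\in[k']$ and each group $l$, choose an *owner* $o(i,l)$ in that group and a vector $\theta^{i,l}$. Let $U=(l,\xi)$ be uniform on $[g]\times\{\pm1\}$. Given $X^0=x$ and $U$, the contexts $i$ and $k'+i$ have probabilities
$$\frac{1+\xi x_{o(i,l)}}{2k'}\qquad\text{and}\qquad\frac{1-\xi x_{o(i,l)}}{2k'}.$$
The reward probability is $\frac12+\xi gf_{\theta^{i,l}}(X^i)$ at a context $i\le k'$, and $\frac12$ elsewhere.

Set $t=\lceil50T/(Kk')\rceil$, which fixes $\delta$. The hypothesis on $T$ gives $t\ge Cn^5k$. Hence $g\delta n\le1$, and the reward probabilities lie in $[0,1]$.

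Averaging over $U$ shows that the context is uniform and independent of $X^0$. For $i\le k'$, it also gives
$$\mathbb P\{R=1\mid X^0=x,\ I=i,\ X^i=z\}=\tfrac12+\sum_lx_{o(i,l)}\,f_{\theta^{i,l}}(z).$$
Thus $\theta^{i,l}$ affects the observations only when the initial intervention sets its owner to $1$. If $\theta^{i,l}=0$, the owner is irrelevant.

For $b\in[K]$, let $\phi_b$ be the fraction of $i\in[k']$ in which $b$ owns a nonzero vector. Let $\eta=(1-1/m)\delta/(2\sqrt{2\pi})\ge\delta/11$. The mean of $X^i-\mathbf 1/m$ is $0$ under $do()$ and $(x-1/m)e_j$ under $do(X^i_j=x)$. Since $|\Phi(y)-\frac12-y/\sqrt{2\pi}|\le|y|^3$,
$$\Big|\mu^*-\tfrac12-\eta\max_b\phi_b\Big|\le(\delta n)^3\le\delta/1000.\tag{6}$$

### D.3 The Priors

Independently for each $(i,l)$, draw a pair (owner, intensity), and then draw $\theta^{i,l}$ with that intensity. All pairs of intensity $0$ are identified and called *empty*. Write $[u]$ for the unit mass at $u$. We define a null prior $\Pi_0$ and a signed measure $\sigma$ in two settings.

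**Setting I.** Take $g=1$, $K_1=m_0$ and $k'=\lfloor\min\{k/2,h\}\rfloor$. Under $\Pi_0$ every pair is empty. Let $\sigma=[1]-[0]$, so that $p=0$ and $u_*=1$.

**Setting II.** Take $k'=\lfloor k/2\rfloor$, $K_1=\lfloor\min\{m_0,h\}\rfloor$ and $g=\min\{\lfloor d/2\rfloor,\lfloor m_0/K_1\rfloor\}$. We use this setting only when $k'\ge5000\log n$.

Let $u_j=200K_1j^2$ for $0\le j\le D$. Under $\Pi_0$, each pair $(b,u_j)$, with $b$ in the group and $j\ge1$, has probability $1/u_j$. These probabilities sum to less than $0.01$, and the remaining mass is on the empty pair. Let
$$\sigma=[1]-\sum_{j=0}^D\kappa_j[u_j],\qquad \kappa_j=\prod_{0\le v\le D,\ v\ne j}\frac{1-u_v}{u_j-u_v}.$$
By Lagrange interpolation, Lemma 7 applies with $p=D$ and $u_*=u_D\le\rho/2$. We have $\kappa_0\in[0,1]$, and for $j\ge1$,
$$|\kappa_j|\le\frac1{u_j}\prod_{1\le v\le D,\ v\ne j}\frac{v^2}{|v^2-j^2|}=\frac1{u_j}\cdot\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le\frac2{u_j}.\tag{7}$$

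**The alternatives.** For $a\in[K]$, obtain $\Pi_a$ from $\Pi_0$ as follows. In every context $i\le k'$, add $\sigma/2$, with owner $a$, to the law of the pair for the group of $a$. This gives a probability law in both settings, by (7) in the second. In both, $\|\sigma\|\le3$.

Under $\Pi_a$, the pair $(a,1)$ has probability $1/2$. Hence
$$\mathbb E_{\Pi_a}\max_b\phi_b\ge\tfrac12(1-1/e)>0.31.\tag{8}$$
Under $\Pi_0$, all the $\phi_b$ vanish in Setting I. In Setting II, each is an average of $k'$ independent indicators of mean below $0.01$. Hoeffding's maximal inequality bounds their expected maximum by $0.01+\sqrt{\log n/(2k')}$. So in both settings,
$$\mathbb E_{\Pi_0}\max_b\phi_b\le0.02.\tag{9}$$

### D.4 Proof of Theorem 2

Fix a learner with worst-case regret $\epsilon$. Extend its run by playing the returned policy for $T$ more rounds.

**Lemma 8.** In either setting, there is an $a\in[K]$ such that the extended transcripts under $\Pi_0$ and $\Pi_a$ are within total variation distance $0.1$.

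*Proof.* Choose $a$ so that $do(X^0_a=1)$ is played at most $2T/K$ times in expectation under $\Pi_0$. Stop the run when this intervention reaches some context $i\le k'$ for the $(t+1)$-st time, before the final intervention of that round.

Under $\Pi_0$, the intervention is played more than $50T/K$ times with probability at most $0.04$. Its first $\lfloor50T/K\rfloor$ plays give independent uniform contexts. They reach some $i\le k'$ more than $t$ times with probability at most $k'e^{-t/6}\le0.01$. So under $\Pi_0$ the run is stopped with probability at most $0.05$. It remains to show that the stopped transcripts are within distance $0.05$.

Change the prior from $\Pi_0$ to $\Pi_a$ one context at a time. At each step, all the other pairs and vectors are independent of the pair being changed, and can be treated as the learner's own randomness. The law of the stopped transcript therefore changes by $\frac12\int\mathbb P_u\,d\sigma(u)$, for a learner of the kind in Lemma 7. The total distance is at most
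$$\tfrac34k'\Big(2e\,(u_*/\rho)^{p+1}+2^{-D}+n^4/t\Big).$$
In Setting I, $k'u_*/\rho\le1/G$. In Setting II, $(u_*/\rho)^{p+1}\le2^{-D}\le(nk)^{-10}$. Since $t\ge Cn^5k$, the total is below $0.05$ in both cases. ∎

Let $\bar R$ be the mean reward in the added rounds. On every instance, $\mathbb E|\bar R-\mu^*|\le\epsilon+1/\sqrt T$. Let $V$ be $(\bar R-\frac12)/\eta$, clipped to $[0,1]$. By (6),
$$\mathbb E\big|V-\max_b\phi_b\big|\le\Delta:=\big(\epsilon+1/\sqrt T+\delta/1000\big)/\eta.$$
Inequalities (8) and (9) and Lemma 8 now give
$$0.29-2\Delta\le\mathbb E_{\Pi_a}V-\mathbb E_{\Pi_0}V\le0.1.$$
Since $\eta\ge\delta/11$, this forces $\epsilon+1/\sqrt T=\Omega(\delta)$. By (5), $1/\sqrt T=O(\epsilon)$. Therefore
$$\epsilon=\Omega(\delta)=\Omega\left(\frac1{\log^2(nk)}\sqrt{\frac{mKk'}T}\right).$$

In Setting I, $mKk'=\Omega(\min\{km_0m,\ mh\,m_0\})$. In Setting II, $mKk'=\Omega(\min\{km_0m,\ mh\,dk\})$. If Setting II is unavailable, then $k=O(\log n)$, and Setting I already has $mKk'\ge m_0m=\Omega(km_0m/\log n)$. Since $mh=\min\{n,m\sqrt n\}$, the larger of the available bounds proves Theorem 2. ∎
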